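# Sum of maxima versus maximum of sums: worst-case iteration counts of a proximal bundle method for nonconvex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A proximal bundle method for minimizing $f+h$ can use one cutting plane model for each term or one joint model for the sum. We determine how much this choice matters in the worst case. Here $f$ is a maximum of $p$ smooth convex functions, $h$ is a maximum of $q$ smooth, possibly nonconvex functions, and the oracle returns gradients of active pieces. We study the redistributed method of Pang, Wang and Meng with all cuts kept, a fixed proximal parameter and no restarts. For initial gap $\Delta$ and small stopping tolerance $\tau$, separate models need $O((p+q)\Delta/\tau)$ iterations, and $O(q\Delta/\tau)$ if $f$ is polyhedral. The joint model needs $O(pq\Delta/\tau)$. Our main result is that this product is attained, under one explicit condition on the algorithm parameters. It is attained in three variables, by Lipschitz functions that are differentiable at every trial point concerned, with $f$ polyhedral. The bound for separate models is also sharp when $p\le q$ or $f$ is polyhedral. In these cases separate models reduce the worst-case count by a factor of exact order $p$.

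**Keywords** Proximal bundle method · Nonconvex and nonsmooth · Disaggregate model · Iteration complexity · Lower bound

**Mathematics Subject Classification** 65K05 · 90C26 · 90C60

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbf R^N}\ \psi(x):=f(x)+h(x),\qquad f=\max_{1\le a\le p}f_a,\quad h=\max_{1\le b\le q}h_b. \tag{1.1}$$

All pieces $f_a,h_b$ have Lipschitz gradients, and the $f_a$ are convex. The pieces are unknown to the algorithm, which sees only a value and one subgradient of each term. Two familiar situations have this form.

**Example 1** (Exact penalties) A convex minimax objective $f$ is minimized under smooth nonconvex constraints $c_i\le0$ by adding $h=\lambda\max\{0,c_1,\dots,c_{q-1}\}$.

**Example 2** (Polyhedral regularization) A smooth nonconvex loss $h$ is added to a convex piecewise linear function $f$. Then $q=1$.

Pang, Wang and Meng [1] minimize such sums by convexifying $h$ alone, as in the redistributed method of Hare and Sagastizábal [2], and adding two cutting plane models, as in [3]. They justify this design by the fact that a sum of maxima dominates the maximum of the sums. That inequality compares two models built from the same points. Once the methods are run, they visit different points, and the inequality says nothing about their costs. We ask: *how many iterations does the sum of maxima save?*

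The sum $\psi$ may have $pq$ pieces, but this does not answer the question. A bundle method need not visit most pieces, and in three variables four cuts suffice to determine each trial point. One might also expect a method that keeps every cut to pay for each piece only once.

Separate models are classical in convex decomposition [4], and Birge and Louveaux [5] compared upper bounds for single-cut and multicut methods. General complexity bounds for proximal bundle methods are given in [6, 7] for convex functions and in [8, 9] for weakly convex functions with a known modulus. These general bounds do not distinguish the two models.

The closest results concern piecewise smooth functions. Zhang and Sra [10] analyzed level methods, also for weakly convex problems, by pairing trial points that lie on the same piece. Lin and Zhang [11] used this pairing for convex proximal bundle methods under quadratic growth, and obtained a bound linear in the number of pieces. For a constrained level method, the same authors [12] observed that separate models make their upper bound additive in the numbers of pieces. We know of no earlier lower bound showing that a joint model pays the product throughout a run.

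Let $\Delta$ bound $\psi(x^0)-\inf\psi$, and let $\tau$ be the tolerance on the predicted decrease. For the method of [1] with all cuts kept and without restarts, we prove the following.

(i) With separate models, the method stops within $O((p+q)K)$ iterations, where $K$ is $1+\Delta/\tau$ plus a logarithmic term. If $f$ is polyhedral, the bound is $p+O(qK)$. With the joint model it is $O(pqK)$. These bounds do not use the hypothesis of [1, Theorem 4.1] that the convexification parameter eventually exceeds the convexity threshold.

(ii) Under the parameter condition (5.1), and for $\Delta/\tau$ above a constant, the joint model needs $\Omega(pq\Delta/\tau)$ iterations on some problem in $\mathbf R^3$ with polyhedral $f$. The method runs through at least a quarter of all pairs of pieces, takes a bounded number of serious steps, and then runs through the same pairs again.

(iii) Hence, under (5.1) and for small $\tau$, the worst case over 1-Lipschitz terms with polyhedral $f$ is $\Theta(q\Delta/\tau)$ for separate models and $\Theta(pq\Delta/\tau)$ for the joint model.

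Part (i) adapts the pairing argument of [10–12] to a changing convexification parameter. The main contribution is (ii). Its construction uses widely separated scales, a device familiar from worst-case examples for the simplex method [13] and Wolfe's method [14]. The repetition comes from convexification, which lowers old cuts as the center moves away from them.

Section 2 fixes the problem class and the two models, and Sect. 3 states the algorithm. The upper bounds are proved in Sect. 4 and the lower bound in Sect. 5. Section 6 concludes.

## 2 Preliminaries

### 2.1 Concepts and properties

**Definition 2.1** We write $(f,h)\in\mathcal F(p,q,L)$ if $f$ and $h$ have the form (1.1), every piece has an $L$-Lipschitz gradient on $\mathbf R^N$, every $f_a$ is convex, and $\psi$ is bounded below. We call $f$ *polyhedral* if every $f_a$ is affine.

Such an $h$ is lower-$C^2$. At a point $x^l$ the oracle returns $f(x^l)$, $h(x^l)$ and the gradients $g_f^l,g_h^l$ of one active piece of each term. We say that these pieces are *reported* at $x^l$, although their indices are not revealed. Put $g^l=g^l_f+g^l_h$ and

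$$\ell^f_l(x)=f(x^l)+\langle g_f^l,x-x^l\rangle,\qquad \ell^h_l(x)=h(x^l)+\langle g_h^l,x-x^l\rangle .$$

Since each term dominates its pieces, for all $x$ we have

$$f(x)\ge\ell_l^f(x),\qquad h(x)\ge \ell_l^h(x)-\tfrac L2\|x-x^l\|^2 . \tag{2.1}$$

If the piece of $h$ reported at $x^l$ is also active at $x$, then

$$h(x)\le\ell^h_l(x)+\tfrac L2\|x-x^l\|^2. \tag{2.2}$$

The same holds for $f$, without the quadratic term if $f$ is polyhedral.

### 2.2 The two cutting plane models

Given $x^0,\dots,x^n$ and a convexification parameter $\eta_n\ge0$, the sum of maxima is

$$\check\psi_n(x)=\max_{l\le n}\ell_l^f(x)+\max_{l\le n}\Big\{\ell_l^h(x)-\frac{\eta_n}2\|x-x^l\|^2\Big\}. \tag{2.3}$$

For any center $\hat x$, the function $\check\psi_n+\frac{\eta_n}2\|\cdot-\hat x\|^2$ is convex and piecewise linear. Expanding the squares shows that it is exactly the model (2.6c) of [1].

The maximum of sums is

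$$\max_{l\le n}\Big\{\ell_l^f(x)+\ell_l^h(x)-\frac{\eta_n}2\|x-x^l\|^2\Big\}. \tag{2.4}$$

This is (2.3) for the pair $(0,\psi)$, which belongs to $\mathcal F(1,pq,2L)$. One algorithm therefore describes both methods.

## 3 The proximal bundle algorithm

**Algorithm 1**

**Step 0 (Initialization).** Choose $x^0$, a tolerance $\tau>0$ and *parameters* $m\in(0,1)$, $\mu>0$, $\gamma>0$, $\Gamma>1$. Call the oracle at $x^0$. Set $\hat x_0=x^0$, $\eta_0=0$ and $n=0$.

**Step 1 (Subproblem).** Let $x^{n+1}$ minimize the $\mu$-strongly convex function
$$\Phi_n(x)=\check\psi_n(x)+\frac{\mu+\eta_n}2\|x-\hat x_n\|^2,$$
and put $\delta_n=\psi(\hat x_n)-\check\psi_n(x^{n+1})$.

**Step 2 (Stopping test).** If $\delta_n\le\tau$, stop.

**Step 3 (Descent test).** Call the oracle at $x^{n+1}$. If $\psi(x^{n+1})\le\psi(\hat x_n)-m\delta_n$, set $\hat x_{n+1}=x^{n+1}$ (serious step). Otherwise set $\hat x_{n+1}=\hat x_n$ (null step).

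**Step 4 (Convexification).** With $l$ ranging over the indices $l\le n+1$ for which $x^l\ne\hat x_{n+1}$, compute
$$\bar\eta_{n+1}=\gamma+\max\Big\{0,\ \max_l\frac{2(\ell^h_l(\hat x_{n+1})-h(\hat x_{n+1}))}{\|x^l-\hat x_{n+1}\|^2}\Big\}.$$
Set $\eta_{n+1}=\eta_n$ if $\bar\eta_{n+1}\le\eta_n$, and $\eta_{n+1}=\Gamma\bar\eta_{n+1}$ otherwise. Increase $n$ by one and return to Step 1. □

This is [1, Algorithm 1] with the full bundle, as in the experiments of [1, Sect. 5.1], and with its restart switched off. We call it the *separate method* when it is applied to $(f,h)$, and the *joint method* when it is applied to $(0,\psi)$. The joint method is that of [2] with the additive margin $\gamma$, which also appears in [15]. We write $T_{\rm sep}$ and $T_{\rm joint}$ for the numbers of subproblems solved.

The next two lemmas are standard; compare [1, Lemmas 2.1 and 4.2] and [15]. In this section and the next, $(f,h)\in\mathcal F(p,q,L)$.

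**Lemma 3.1** *We have $\eta_n\le\eta^*:=\Gamma(L+\gamma)$, and $\eta_n$ increases at most $J:=1+\log_\Gamma(1+L/\gamma)$ times.*

*Proof* By (2.1), $\gamma\le\bar\eta_n\le L+\gamma$. Hence $\eta_1\ge\Gamma\gamma$ and $\eta_n\le\eta^*$. Each later increase multiplies $\eta_n$ by more than $\Gamma$. □

Define
$$d_n=x^{n+1}-\hat x_n,\qquad \omega_n=\psi(\hat x_n)-\min\Phi_n,\qquad C_0=2+\eta^*/\mu.$$

**Lemma 3.2** *At iteration $n$ there are convex weights $(\alpha_l)$ and $(\alpha_l')$ such that the function*
$$A(x)=\sum_l\alpha_l\ell^f_l(x)+\sum_l\alpha'_l\Big(\ell_l^h(x)-\frac{\eta_n}2\|x-x^l\|^2\Big)$$
*satisfies $A(x^{n+1})=\check\psi_n(x^{n+1})$ and*
$$A(x)=\psi(\hat x_n)-E-\mu\langle d_n,x-\hat x_n\rangle-\frac{\eta_n}2\|x-\hat x_n\|^2,\qquad E\ge\frac\gamma2\sum_l\alpha_l'\|x^l-\hat x_n\|^2 . \tag{3.1}$$
*Moreover,*
$$\delta_n=E+\Big(\mu+\frac{\eta_n}2\Big)\|d_n\|^2,\qquad\omega_n=E+\frac\mu2\|d_n\|^2,\qquad \omega_n\le\delta_n\le C_0\omega_n. \tag{3.2}$$

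*Proof* The optimality condition in Step 1 provides weights, supported on the cuts active at $x^{n+1}$, for which the affine function $A+\frac{\eta_n}2\|\cdot-\hat x_n\|^2$ has gradient $-\mu d_n$. This gives the identity in (3.1) with $E=\psi(\hat x_n)-A(\hat x_n)$. The bound on $E$ follows from $f\ge\ell_l^f$ and $\eta_n\ge\bar\eta_n$, and is trivial for $n=0$. Evaluating (3.1) at $x^{n+1}$ gives (3.2). □

**Remark 3.1** The stopping test certifies approximate stationarity whether or not $\eta_n$ convexifies $h$. By (2.1), $\psi(x)\ge A(x)-\frac L2\sum_l\alpha'_l\|x-x^l\|^2$. If $\delta_n\le\tau$, then (3.1) and (3.2) give, for all $x$,
$$\psi(x)\ge\psi(\hat x_n)-\Big(1+\frac{2L}\gamma\Big)\tau-\sqrt{\mu\tau}\,\|x-\hat x_n\|-\Big(L+\frac{\eta^*}2\Big)\|x-\hat x_n\|^2 .$$
Thus $\tau$ plays the role of a squared stationarity residual.

## 4 The upper bounds

A *cycle* is a maximal sequence of consecutive iterations with the same center and the same $\eta_n$. All its iterations except possibly the last are null steps. We first control $\omega_n$ when a new cycle begins.

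**Lemma 4.1** *There is $C_1\ge1$, depending only on $L$ and the parameters, such that $\omega_{n+1}\le C_1\delta_n$ whenever iteration $n+1$ is performed.*

*Proof* Write $\hat x'=\hat x_{n+1}$ and $\eta'=\eta_{n+1}$. With the notation of Lemma 3.2, the function
$$\ell(x)=A(x)-\frac{\eta'-\eta_n}2\sum_l\alpha'_l\|x-x^l\|^2+\frac{\eta'}2\|x-\hat x'\|^2$$
is affine, and $\Phi_{n+1}\ge\ell+\frac\mu2\|\cdot-\hat x'\|^2$. Therefore
$$\omega_{n+1}\le\psi(\hat x')-\ell(\hat x')+\frac{\|\nabla \ell\|^2}{2\mu}. \tag{4.1}$$
The point $\hat x'$ is either $\hat x_n$ or $\hat x_n+d_n$. In both cases (3.1) and (3.2) give $A(\hat x')\ge\psi(\hat x_n)-\delta_n$, $\|d_n\|^2\le\delta_n/\mu$ and
$$\sigma:=\sum_l\alpha_l'\|x^l-\hat x'\|^2\le\Big(\frac4\gamma+\frac2\mu\Big)\delta_n .$$
Since $\psi(\hat x')\le\psi(\hat x_n)$, we have $\psi(\hat x')-\ell(\hat x')\le\delta_n+\eta^*\sigma/2$. Differentiating $\ell$ at $\hat x'$ gives $\|\nabla\ell\|\le(\mu+\eta^*)\|d_n\|+\eta^*\sqrt\sigma$. Substituting these bounds in (4.1) proves the claim. □

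The next lemma is the pairing argument of [11, Proposition 4.1], applied to each term separately as in [12]. Put
$$\kappa=\frac{2L+\eta^*}{2L+\eta^*+(1-m)\mu}<1 .$$
Call iteration $n$ *exceptional* if the piece of $f$ reported at $x^{n+1}$ was reported at none of $x^0,\dots,x^n$. A whole run has at most $p-1$ exceptional iterations.

**Lemma 4.2** *Within a cycle, $\omega_n$ is nonincreasing. Let $n'$ and $n''$ be the first and last members of a set of null iterations in one cycle. Then $\omega_{n''}\le\kappa\,\omega_{n'}$ in each of the following cases:*

*(i) the set has $p+q$ members;*

*(ii) $f$ is polyhedral, and the set consists of $q+1$ nonexceptional iterations.*

*Proof* For $l<n$ in one cycle we have $\Phi_n\ge\Phi_l$. Strong convexity of $\Phi_l$ gives
$$\omega_l-\omega_n=\Phi_n(x^{n+1})-\Phi_l(x^{l+1})\ge\frac\mu2\|x^{n+1}-x^{l+1}\|^2, \tag{4.2}$$
which proves monotonicity. At a null iteration,
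$$\psi(x^{n+1})-\check\psi_n(x^{n+1})>(1-m)\delta_n\ge(1-m)\omega_n. \tag{4.3}$$

In case (i), there are $p+q-1$ members after the first. At most $p-1$ of them report a piece of $f$ that is new within the set, and at most $q-1$ do so for $h$. Some member $n$ therefore repeats the piece of $f$ of an earlier member $l$ and the piece of $h$ of an earlier member $l'$. By (2.2) and (4.2), the left side of (4.3) is at most
$$\frac L2\|x^{n+1}-x^{l+1}\|^2+\frac{L+\eta^*}2\|x^{n+1}-x^{l'+1}\|^2\le\frac{2L+\eta^*}\mu(\omega_{n'}-\omega_n).$$
Hence $\omega_{n''}\le\omega_n\le\kappa\omega_{n'}$.

In case (ii), two members $l'<n$ report the same piece of $h$, and the model of $f$ is exact at $x^{n+1}$. The same estimate holds without its first term. □

**Theorem 4.1** *Let $(f,h)\in\mathcal F(p,q,L)$ and $\psi(x^0)-\inf\psi\le\Delta$. With $\log_+=\max\{0,\log\}$, put*
$$K=1+\frac\Delta\tau+\log_+\frac{\|g^0\|^2}{\mu\tau}.$$
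*There is $C$, depending only on $L$ and the parameters, such that*
$$T_{\rm sep}\le C(p+q)K,\qquad T_{\rm joint}\le Cpq\,K.$$
*If $f$ is polyhedral, then $T_{\rm sep}\le p+CqK$.*

*Proof* Consider the separate method. Let a cycle begin at iteration $n_0$, and split its null iterations into successive blocks of size $p+q$. Every null iteration has $\omega_n>\tau/C_0$. By Lemma 4.2, the number of complete blocks is at most $\log_+(C_0\omega_{n_0}/\tau)/\log(1/\kappa)$. The length of the cycle is thus at most
$$(p+q)\Big(1+\frac{\log_+(C_0\omega_{n_0}/\tau)}{\log(1/\kappa)}\Big). \tag{4.4}$$

The descent test gives $\sum\delta_n\le\Delta/m$, where the sum is over serious steps. So there are at most $\Delta/(m\tau)$ serious steps, and at most $1+J+\Delta/(m\tau)$ cycles.

If a cycle follows a serious step $n$, the logarithm in the numerator of (4.4) is at most $C_0C_1\delta_n/\tau$, by Lemma 4.1. These logarithms sum to $O(\Delta/\tau)$.

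There are at most $J+1$ other cycles. Each of them, except the first cycle of the run, starts with a value of $\omega$ at most $C_0C_1$ times the starting value of the preceding cycle. All of them therefore satisfy
$$\omega_{n_0}\le(C_0C_1)^J\max\{\omega_0,\ C_1\Delta/m\},\qquad\text{where }\omega_0=\frac{\|g^0\|^2}{2\mu}.$$
Their logarithms sum to $O(K)$. Adding (4.4) over all cycles proves the first bound.

For polyhedral $f$, set aside the exceptional iterations and use blocks of size $q+1$. For the joint method, apply the first bound to $(0,\psi)\in\mathcal F(1,pq,2L)$. □

## 5 The lower bound

Throughout this section we assume

$$m(2\mu+\Gamma\gamma)<2\mu. \tag{5.1}$$

This says that, with $\eta_n=\Gamma\gamma$, a gradient step of size $1/\mu$ on a nonzero linear function passes the descent test strictly. The experiments in [1] use $m\le0.1$, $\Gamma=2$ and $\mu\ge10$. For those values (5.1) holds for every $\gamma<90$. Define
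$$R=2+\Big\lceil\sqrt{8\mu/(\Gamma\gamma)}\,\Big\rceil .$$

**Theorem 5.1** *Assume (5.1), and let $p,q\ge1$ and $L>0$. There is $\Lambda$, depending only on $p,q,L$ and the parameters, with the following property. Whenever $\Delta/\tau\ge4(R+3+4\mu/L)$, there are $(f,h)\in\mathcal F(p,q,L)$ on $\mathbf R^3$ and a point $x^0$ such that:*

*(i) $f$ is polyhedral, $f$ and $h$ are Lipschitz with constant $\Lambda\sqrt\tau$, $\psi$ has compact level sets, $\psi(x^0)-\inf\psi\le\Delta$, and $\|g^0\|^2=2\mu\tau$;*

*(ii) the joint method performs at least*
$$\frac{pq}{16(R+1)}\cdot\frac\Delta\tau$$
*iterations without stopping;*

*(iii) at each trial point of these iterations, $f$ and $h$ have exactly one active piece each, $\|\nabla\psi\|^2\ge2\mu\tau$, and $\psi$ exceeds its value at the center by at most $8\tau$.*

By (iii), the bound does not depend on how the oracle breaks ties. It also holds with the restart of [1] switched on, if the restart threshold $M_0$ is at least $8\tau$.

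Given a problem $\psi^\circ$, put $\psi(x)=2\tau\,\psi^\circ(\sqrt{\mu/(2\tau)}\,x)$. Runs on $\psi$ correspond to runs on $\psi^\circ$ with $(\mu,\tau,\gamma,L,\Delta)$ replaced by $(1,\frac12,\gamma/\mu,L/\mu,\Delta/(2\tau))$. Gradients are multiplied by $\sqrt{2\mu\tau}$. We may therefore assume $\mu=1$ and $\tau=\frac12$ in the construction. With $\theta=\Gamma\gamma/2$, we then have

$$m(1+\theta)<1,\qquad R\ge3,\qquad\theta(R^2-1)>4. \tag{5.2}$$

### 5.1 A long path through pairs of pieces

Let $P=\max\{p,q\}$, $Q=\min\{p,q\}$ and $B=2(4+\theta)P$. Define $U_0=V_0=0$ and
$$U_i(t)=B^it+2+\frac iP\quad(1\le i<P),\qquad V_j(w)=B^jw+\frac jQ\quad(1\le j<Q).$$
For $1\le i<P$ let $t_i<0$ solve $U_i(t_i)=-\theta$, and put $t_P=0$.

Call $i\in\{0,\dots,P-1\}$ *long* if $i$ is odd and $i\le P-2$, and *short* otherwise. List the set
$$\mathcal P=\{(i,0):0\le i<P\}\cup\{(i,j):i\text{ long},\ 1\le j<Q\}$$
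in decreasing lexicographic order. The list begins with $(P-1,0)$ and ends with $(0,0)$. Since $P\ge Q$,
$$|\mathcal P|=P+\Big\lfloor\frac{P-1}2\Big\rfloor(Q-1)\ge1+\frac{(P-1)Q}2\ge\frac{pq}4. \tag{5.3}$$

For short $i$ put $w_{i0}=-1$. For long $i$ put $w_{i,Q-1}=0$, and for $j<Q-1$ define $w_{ij}$ by
$$U_i(t_{i+1})+V_{j+1}(w_{ij})=-\theta.$$
Finally, let $\mathcal A(i,j)$ consist of the following pairs:

- $(i+1,0)$, if $i<P-1$;
- $(i,j+1)$, if $i$ is long and $j<Q-1$.

**Lemma 5.1** *Let $(i,j)\in\mathcal P$ and $(t,w)=(t_{i+1},w_{ij})$.*

*(i) The unique maximizer of $k\mapsto U_k(t)$ is $i$, and that of $k\mapsto V_k(w)$ is $j$. All $U_k(t)$ are less than $3$ and all $V_k(w)$ are less than $1$. If $i\ge1$, then $U_i(t)>2$.*

*(ii) If $(i',j')$ precedes $(i,j)$ in the list, then $U_{i'}(t)+V_{j'}(w)+\theta\le0$. Equality holds exactly when $(i',j')\in\mathcal A(i,j)$.*

*Proof* (i) If $i<P-1$, then $-B^{i+1}t\in(2+\theta,3+\theta)$. Otherwise $t=0$. In both cases $0\le-B^kt<1/(2P)$ for $1\le k\le i$, so for $i\ge1$,
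$$2<U_1(t)<\dots<U_i(t)<3.$$
The remaining pieces, if any, satisfy
$$U_{i+1}(t)=-\theta,\qquad U_k(t)<3-B(2+\theta)<-1-\theta\quad(k\ge i+2). \tag{5.4}$$

If $i$ is short, then $w=-1$ and $V_k(w)<0$ for all $k\ge1$.

Let $i$ be long. If $j<Q-1$, then $-B^{j+1}w\in(2,4+\theta)$. Otherwise $w=0$. Hence $0\le-B^kw<1/(2Q)$ for $1\le k\le j$, and $0=V_0<V_1(w)<\dots<V_j(w)<1$. For the remaining pieces, if any,
$$V_{j+1}(w)=-\theta-U_i(t)<0,\qquad V_k(w)-V_{j+1}(w)<1-2(B-1)<0\quad(k\ge j+2). \tag{5.5}$$

(ii) If $i'\ge i+2$, the inequality is strict by (5.4). The pair $(i+1,0)$ gives equality. If $i'=i+1$ and $j'\ge1$, then $i+1$ is long. So $i$ is short, $V_{j'}(w)<0$, and the inequality is strict. If $i'=i$, then $i$ is long and $j'>j$, and (5.5) applies. □

### 5.2 One passage along the path

We now realize the path by proximal steps. For small $\varepsilon>0$ write
$$x=Mv,\qquad M=\operatorname{diag}(1,\varepsilon,\varepsilon^2),\qquad v=(\xi,t,w).$$
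We call $v$ the *scaled coordinates* of $x$. Norms and inner products always refer to $x$. The symbols $O$ and $o$ refer to $\varepsilon\to0$ with $p,q,L$ and the parameters fixed.

For $1\le i<P$ put $\rho_i=B^i/|t_i|$ if $i-1$ is long, and $\rho_i=0$ otherwise. Put $\rho_0=0$. Define two convex polyhedral functions, with $P$ and $Q$ pieces, by
$$F_1(x)=\max_{0\le i<P}\{U_i(t)-\varepsilon^2\rho_iw\},\qquad F_2(x)=\max_{0\le j<Q}V_j(w).$$
The pieces of $F_1+F_2$ are
$$G_{ij}(x)=U_i(t)-\varepsilon^2\rho_iw+V_j(w).$$
The term $\varepsilon^2\rho_iw$ barely changes function values. Its purpose is to move $w$ from $-1$ to $0$ whenever the path reaches a long index.

Let
$$e=(1,0,0),\qquad a=M(0,t_1,-1),\qquad u=(0,\varepsilon t_1,0).$$
The point $a+e-u$ has scaled coordinates $(1,0,-1)$. Define points $y_\pi$ successively along $\mathcal P$ by
$$y_\pi=\arg\min_x\Big\{\frac12\|x-(a+e-u)\|^2+\max\{0,\ D_{\pi'}(x):\pi'\text{ precedes }\pi\}\Big\}, \tag{5.6}$$
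where $D_{\pi'}$ is the affine function
$$D_{\pi'}(x)=G_{\pi'}(x)-\langle u,x-a\rangle+\theta\big(\|x-a\|^2-\|x-y_{\pi'}\|^2\big).$$

**Lemma 5.2** *For $(i,j)\in\mathcal P$, the scaled coordinates of $y_{ij}$ tend to $(1,t_{i+1},w_{ij})$. For small $\varepsilon$, every preceding pair $\pi'$ satisfies $D_{\pi'}(y_{ij})\le0$. Equality holds exactly for $\pi'\in\mathcal A(i,j)$, and these pairs have positive multipliers in (5.6).*

*Proof* We use induction along the list. For the first pair, $y_\pi=a+e-u$, as required.

Let $(i,j)$ be a later pair, so that $i<P-1$. Regard the preceding $D_{i'j'}$ as affine functions of $v$. By the induction hypothesis, their coefficients converge:
$$D_{i'j'}(v)\to U_{i'}(t)+V_{j'}(w)+\theta(2\xi-1). \tag{5.7}$$
More precisely, the gradient of $D_{\pi'}-G_{\pi'}$ with respect to $v$ is $(O(1),O(\varepsilon^2),O(\varepsilon^4))$.

A point $v$ solves (5.6) if it has the form
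$$v=(1,0,-1)-\sum_{\pi'\in\mathcal A(i,j)}\lambda_{\pi'}M^{-2}\nabla_vD_{\pi'},\qquad\lambda_{\pi'}>0,\quad\sum\lambda_{\pi'}<1, \tag{5.8}$$
and if $D_{\pi'}(v)$ is zero on $\mathcal A(i,j)$ and negative for the other preceding pairs. We construct such a point.

Write $\lambda_{i+1,0}=\varepsilon^2\alpha$. If $(i,j+1)\in\mathcal A(i,j)$, write $\lambda_{i,j+1}=\varepsilon^4\beta$. The corresponding directions converge:
$$\varepsilon^2M^{-2}\nabla_vD_{i+1,0}\to(0,B^{i+1},-\rho_{i+1}),\qquad\varepsilon^4M^{-2}\nabla_vD_{i,j+1}\to(0,0,B^{j+1}).$$
The equations $D_{\pi'}(v)=0$ for $\pi'\in\mathcal A(i,j)$ form a linear system for $\alpha$, or for $(\alpha,\beta)$. Its coefficients converge. The limiting matrix is triangular, with diagonal entry $B^{2(i+1)}$ and, in the second case, also $B^{2(j+1)}$. Hence the system is uniquely solvable for small $\varepsilon$, and its solution converges to that of the limiting system.

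In the limit, (5.8) reads
$$\xi=1,\qquad t=-\alpha B^{i+1},\qquad w=-1+\alpha\rho_{i+1}-\beta B^{j+1},$$
with $\beta=0$ when the second pair is absent. By (5.7), the first equation gives $t=t_{i+1}$. Thus $\alpha=|t_{i+1}|/B^{i+1}>0$, and $\alpha\rho_{i+1}$ equals $1$ for long $i$ and $0$ for short $i$.

If the second pair is absent, this already gives $w=w_{ij}$. If it is present, its equation gives $w=w_{ij}<0$, so $\beta=|w_{ij}|/B^{j+1}>0$.

For small $\varepsilon$ the multipliers are therefore positive, and their sum is less than one. All other preceding $D_{\pi'}(v)$ have negative limits, by (5.7) and Lemma 5.1(ii). So $v$ solves (5.6). □

### 5.3 Repeating the passage

*Proof of Theorem 5.1* We define the problem, describe the run, and then verify it.

*The problem.* Write $y_{00}-a=\xi^*e+u'$ with $u'\perp e$. By Lemma 5.2, $\xi^*=1+o(1)$ and $\|u'\|=O(\varepsilon)$. Put
$$a_\nu=a+\nu(\xi^*+R-1)e,\qquad b_\nu=a_\nu+(\xi^*+1)e+u',\qquad S=\Big\lfloor\frac{\Delta-2-4/L}{R+1}\Big\rfloor .$$
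In the normalized setting the hypothesis on $\Delta$ reads $\Delta\ge2(R+3+4/L)$. It gives
$$S\ge\frac{\Delta}{2(R+1)}=\frac{\Delta}{4(R+1)\tau}. \tag{5.9}$$

Fix a $C^\infty$ function $\chi$ that equals $1$ near the origin and vanishes outside the ball of radius $1/4$. Let $X=[-2,S(R+1)]\times[-1,1]^2$ and
$$W(x)=\min_z\Big\{2\operatorname{dist}(z,X)+\frac L4\|z-x\|^2\Big\}.$$
This Moreau envelope is 2-Lipschitz and has an $L/2$-Lipschitz gradient. It vanishes on $X$ and satisfies $W\ge2\operatorname{dist}(\cdot,X)-4/L$. Define
$$s(x)=-\xi+W(x)+\sum_{\nu=0}^{S-1}\Big(\chi(x-a_\nu)\langle u,x-a_\nu\rangle+\chi(x-b_\nu)\langle u',x-b_\nu\rangle\Big).$$

For small $\varepsilon$ the terms of the sum have disjoint supports. The sum and its first two derivatives are therefore $O(\varepsilon)$, uniformly in $S$. In particular, $\nabla s$ is $L$-Lipschitz for small $\varepsilon$.

If $p\ge q$, take $f=F_1$ and $h=s+F_2$. Otherwise take $f=F_2$ and $h=s+F_1$. In both cases $\psi=s+F_1+F_2$. Let $x^0=a-e$. For small $\varepsilon$ we have $\psi(x^0)=1$, $g^0=-e$, and
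$$\psi(x)\ge\operatorname{dist}(x,X)-S(R+1)-\frac4L-1 .$$
So the level sets are compact, and the initial gap is at most $\Delta$.

*The run.* We claim that the first step is a serious step to $a_0$. For $\nu=0,\dots,S-1$, the method then proceeds as follows.

1. From the center $a_\nu$ it visits the points $y_\pi+a_\nu-a$, $\pi\in\mathcal P$, in order. All these steps are null except the last. We call this a *passage*.
2. It takes $R-1$ serious gradient steps. Their displacements are $e$, then $e-u'$, then $e$ repeated $R-3$ times. The first ends at $b_\nu$ and the last at $a_{\nu+1}$.

Up to translation along $e$, the listed points form a finite family that does not depend on $S$. The functions $G_\pi$ are invariant under these translations. Consequently all estimates below are uniform in $S$.

For small $\varepsilon$, every listed point $x^l$ lies in the interior of $X$, and
$$s(x^l)=-\xi_l,\qquad\nabla s(x^l)=-e+u_l .$$
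Here $u_l=u$ at $a_\nu$ and $u_l=u'$ at $b_\nu$ for $\nu<S$, and $u_l=0$ at the other points. By Lemmas 5.1 and 5.2, exactly one piece $G_{\pi_l}$ is active at $x^l$. It is $G_\pi$ at a translate of $y_\pi$, and $G_{00}=0$ at every center.

We prove the claim by induction on the iteration.

*The convexification parameter.* The first subproblem gives $x^1=x^0+e=a_0$. Its predicted and actual decreases both equal $1$, so the step is serious. The linearization of $\psi$ at $x^0$ is exact at $x^1$. Thus $\bar\eta_1=\gamma$ and $\eta_1=2\theta$.

On $X$, the function $\psi$ is the sum of a convex function and a function with Hessian $O(\varepsilon)$. As long as the run follows the list, we therefore have $\bar\eta_n\le\gamma+O(\varepsilon)<\Gamma\gamma$. Hence $\eta_n$ stays equal to $2\theta$.

*The subproblems.* Let $\hat x$ be the current center, with $\nabla\psi(\hat x)=-e+\hat u$. Subtract the cut of the center from every cut in (2.4). Up to a constant, the objective in Step 1 becomes
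$$\frac12\|x-(\hat x+e-\hat u)\|^2+\max_{l\le n}D_l(x),$$
$$D_l(x)=G_{\pi_l}(x)+\langle u_l,x-x^l\rangle-\langle\hat u,x-\hat x\rangle+\theta\big(\|x-\hat x\|^2-\|x-x^l\|^2\big).$$
The center contributes the zero function.

For the moment, keep only the cut of the center and the cuts of the current passage, if there is one. During a passage the reduced problem is a translate of (5.6). Outside a passage its solution is $\hat x+e-\hat u$. In both cases the solution is the next listed point $x$, and $\|x-\hat x\|=1+o(1)$.

It remains to show that $D_l(x)<0$ for every omitted cut. Put $r_l=\|x-x^l\|$. There are three cases.

(a) The point $x^l$ is a center earlier than $\hat x$. Then $G_{\pi_l}=0$ and $r_l\ge2-o(1)$, so
$$D_l(x)\le\theta(1-r_l^2)+O(\varepsilon)r_l+o(1)\le-3\theta+o(1).$$

(b) The point $x^l$ is a null point, and the current step is outside a passage. The scaled coordinates $(t,w)$ of $x$ tend to $(t_1,-1)$. Lemma 5.1(ii), applied to $(0,0)$, gives $G_{\pi_l}(x)\le-\theta+o(1)$. Since $u_l=0$ and $r_l\ge1-o(1)$, we obtain $D_l(x)\le-\theta+o(1)$.

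(c) The point $x^l$ is a null point of an earlier passage, and the current step is in a passage. Then $u_l=0$ and $r_l\ge R-o(1)$. By Lemma 5.1(i) and (5.2),
$$D_l(x)\le4+\theta(1-R^2)+o(1)<0 .$$

So $x$ solves the full subproblem, and the cut of the center is active at $x$.

*The tests.* Since the cut of the center is active,
$$\delta_n=\langle e-\hat u,x-\hat x\rangle+\theta\|x-\hat x\|^2=1+\theta+o(1)>\tau ,$$
and the method does not stop. If $G_\pi$ is the piece active at $x$, then
$$\psi(\hat x)-\psi(x)=1-G_\pi(x)+o(1).$$
For $\pi=(0,0)$ this tends to $1>m(1+\theta)$, so the step is serious. For every other $\pi\in\mathcal P$, Lemma 5.1(i) shows that the limit lies in $(-3,-1)$. The step is then null, and $\psi$ increases by at most $4=8\tau$. This completes the induction.

*Conclusion.* Fix $\varepsilon$ small enough for all the preceding statements. This choice does not depend on $S$, so neither do the resulting Lipschitz bounds for $f$ and $h$. Undoing the normalization gives (i).

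The method performs at least $S|\mathcal P|$ iterations, so (5.3) and (5.9) give (ii). At every listed point $\partial\psi/\partial\xi=-1$, which gives the remaining assertion of (iii). □

**Remark 5.1** The theorem remains true if cuts are deleted, provided that the method keeps the cut of the center, the newest cut and the cuts with positive multipliers. Indeed, if $\pi^+$ follows $\pi$ in $\mathcal P$, then $\mathcal A(\pi^+)\subseteq\mathcal A(\pi)\cup\{\pi\}$. Replacing active cuts by an aggregate cut is not covered.

**Remark 5.2** The margin $\gamma>0$ is not the cause of the lower bound. Suppose that $\gamma=0$, as in [2], and that all cuts are kept. Add $\frac\zeta2\chi(x-x^0)$ to $s$ and put $\theta=\Gamma\zeta/2$. Take $\zeta>0$ so small that $\nabla s$ remains $L$-Lipschitz and $m(1+\theta)<1$, and choose $R$ to satisfy (5.2).

Then $\bar\eta_1=\zeta$ and $\eta_1=2\theta$, and for small $\varepsilon$ all later $\bar\eta_n$ are at most $\zeta$. Only the cut at $x^0$ changes. It rises by $\zeta/2<\theta$, which case (a) absorbs. The run is unchanged, so the bound $\Omega(pq\Delta/\tau)$ persists with constants depending on $L,m,\mu,\Gamma$.

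We can now answer the question of the introduction. Fix $p,q,L$ and $\Delta$. Consider all pairs in $\mathcal F(p,q,L)$ with 1-Lipschitz terms, in any dimension, and all starting points with gap at most $\Delta$. Let $T^*_{\rm sep}(\tau)$ and $T^*_{\rm joint}(\tau)$ be the largest iteration counts over this class.

**Corollary 5.1** *Assume (5.1). There are $c,C>0$, depending only on $L$ and the parameters, such that for all sufficiently small $\tau$,*
$$c\,pq\,\frac\Delta\tau\le T^*_{\rm joint}(\tau)\le C\,pq\,\frac\Delta\tau,\qquad c\,q\,\frac\Delta\tau\le T^*_{\rm sep}(\tau)\le C(p+q)\frac\Delta\tau .$$
*If the class is restricted to polyhedral $f$, the same bounds hold with $p+q$ replaced by $q$. How small $\tau$ must be may depend on $p,q,L,\Delta$ and the parameters.*

*Proof* In this class $\|g^0\|\le2$. For small $\tau$ we therefore have $K\le2\Delta/\tau$ and $p\le\Delta/\tau$, and Theorem 4.1 gives the upper bounds.

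For small $\tau$ we also have $\Lambda\sqrt\tau\le1$, so Theorem 5.1 gives the lower bound for the joint method. For the separate method, let $\psi$ be the objective of Theorem 5.1 with $p=1$. It has $q$ pieces and is 1-Lipschitz for small $\tau$. On the pair $(0,\psi)$ the two methods coincide. □

## 6 Conclusions

For a sum of two finite maxima of smooth functions, we have compared the model of [1] with a joint model, using full bundles and a fixed proximal parameter. Under (5.1) and for small tolerances, the worst-case cost of the joint model is of order $pq\Delta/\tau$. Separate models improve this by a factor of order $p$ when $p\le q$ or $f$ is polyhedral.

For polyhedral $f$ the proofs explain the difference. The separate method never lowers a cut of $f$, so it learns each piece once. The joint method lowers the information on $f$ together with that on $h$, and can be forced to relearn a fixed fraction of all pairs after every few serious steps.

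These are worst-case results, and the examples are badly scaled. We have not determined whether the factor $p+q$ is attained by the separate method when $f$ has curved pieces and $p$ is much larger than $q$.
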